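\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CP}[1]{[\![#1]\!]}
\newcommand{\rk}{\operatorname{rank}_{\mathrm{CP}}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\Rtyp}{R_{\text{typ-max}}}
\newcommand{\HCP}{\mathcal{H}_{\mathrm{CPRNN}}}
\newcommand{\HBI}{\mathcal{H}_{\mathrm{CPBIRNN}}}
\newcommand{\HTWO}{\mathcal{H}_{\mathrm{2RNN}}}

\title{A Reachability Perspective on the Rank Hierarchy of Second-order RNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A CPRNN is a second-order recurrent neural network whose weight tensor is stored as a CP decomposition. The main theorem of Lizaire et al.\ (2024) states that the expressivity of such networks grows strictly with the rank of the decomposition, up to the largest typical rank, when the hidden size is at most the input size. Its proof treats three cases separately and uses manifold dimension, typical ranks and zero sets of analytic functions. We replace these arguments by one short construction in linear algebra: a network that visits linearly independent states at which a tensor of the required rank can be read off. The construction needs neither analyticity nor a condition on the dimensions. It also works up to the maximal rank, which answers a question left open in that work.
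\end{abstract}

\section{Introduction}

Second-order recurrent neural networks (2RNNs) update their state through a bilinear function of the previous state and the current input. This function is a third-order tensor, which is costly to store. Writing it as a sum of $R$ rank-one terms gives a cheaper model, used by \citet{sutskever} and named CPRNN by \citet{lizaire24}. The variant without first-order terms is called CPBIRNN.

Raising $R$ makes more tensors available, but it is not obvious that it makes more functions available. A network evaluates its tensor only at the states it visits, and a tensor of lower rank might agree with it there. Theorem~1 of \citet{lizaire24} overcomes this difficulty when the hidden size $n$ is at most the input size $d$ and $R$ is below the largest typical rank. Two questions arise:
\begin{itemize}
\item Is there a single elementary reason why the hierarchy is strict?
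\item Are typical ranks, analyticity and the condition $n\le d$ needed?
\end{itemize}

We show that there is such a reason and that none of the three is needed. The original proof looks for a tensor of high rank whose network reaches enough states in one step. We instead fix a tensor of the right rank and choose the linear maps that feed its output back to its input, so that the network reaches enough states one after another.

\paragraph{Summary of contributions}
We give a self-contained proof of a stronger form of that theorem (Theorem~\ref{thm:rank}, proved in Appendix~\ref{app:rank}). One network serves for small and large ranks, with and without first-order terms. The remaining results are supplements. Corollary~\ref{cor:act} adds ReLU and completes the proof of the conjecture of \citet{lizaire24} on common activations. Theorem~\ref{thm:hidden} reproves their companion result on hidden size and corrects one threshold in it.

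\paragraph{Related work}
The closest work is \citet{lizaire24}, which contains the only earlier proof of the theorem that we know. For CPBIRNNs with $R<n$, it compares the dimensions of the manifolds of first states. For $R\ge n$, it bounds the rank of a tensor of second pre-activations, using random weights, typical ranks and the fact that a nonzero analytic function vanishes only on a null set. For linear CPRNNs, it expands the second state and isolates the bilinear part. We keep from that proof the zero-padding argument, and the idea of recovering from the pre-activations a tensor whose rank bounds that of the network from below. \citet{lizaire26} extend the dimension argument to deep linear CPBIRNNs with $R<n$.

That spanning states determine the weights is a classical principle. It appears as span-reachability for bilinear systems (see, e.g., \citealp{sontag}) and underlies spectral learning of linear 2RNNs \citep{li}. Our first step is the usual passage to a concise tensor \citep{bcs}. Choosing a basis and defining a feedback map that leads from one basis vector to the next is in the spirit of Heymann's lemma in linear control \citep{heymann}. The proofs below invoke no result from these works.

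\section{Preliminaries}

We use the models of \citet{lizaire24}, writing tensors as bilinear maps.

\subsection{Notation}
Standard basis vectors are written $e_i$, and $\circ$ is the outer product. A tensor $\T\in\R^{p\times d\times q}$ is identified with the bilinear map $\R^p\times\R^d\to\R^q$ given by
\[
\T(h,x)_k=(\T\times_1h\times_2x)_k=\sum_{i,j}\T_{ijk}h_ix_j .
\]
Its \emph{mode-3 fibres} are the vectors $\T(e_i,e_j)=(\T_{ijk})_k$, and its \emph{mode-1 fibres} are the vectors $(\T_{ijk})_i$.

\subsection{CP decomposition}
For matrices $A,B,C$ with columns $a_s,b_s,c_s$ ($1\le s\le R$), let $\CP{A,B,C}=\sum_{s}a_s\circ b_s\circ c_s$. The rank $\rk(\T)$ is the least $R$ for which $\T$ has this form. We write $\Rmax$ for the largest rank in $\R^{n\times d\times n}$, and $\Rtyp\le\Rmax$ for the largest rank attained there on a set of positive measure. Three facts follow from the definition.
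\begin{itemize}
\item[(R1)] For linear maps $P$ and $Q$, the tensor $(h,x)\mapsto P\,\T(Qh,x)$ has rank at most $\rk(\T)$, since $\CP{A,B,C}$ becomes $\CP{Q^\top A,B,PC}$. In particular, changing bases or deleting zero slices in modes 1 and 3 preserves rank.
\item[(R2)] Exchanging modes 1 and 3 preserves rank, since it exchanges $A$ and $C$.
\item[(R3)] Every $r\le\Rmax$ is a rank in $\R^{n\times d\times n}$: keep $r$ terms of a shortest decomposition of a tensor of rank $\Rmax$.
\end{itemize}

\subsection{Models}
\begin{definition}[2RNN, CPRNN, CPBIRNN]
A 2RNN with hidden size $n$ and input size $d$ starts from a state $h^0\in\R^n$ and, on inputs $x^1,x^2,\ldots\in\R^d$, computes
\[
h^t=\sigma\bigl(\W(h^{t-1},x^t)+Vh^{t-1}+Ux^t+b\bigr),
\]
where $\W\in\R^{n\times d\times n}$, $V\in\R^{n\times n}$, $U\in\R^{n\times d}$ and $b\in\R^n$. It is a CPRNN of rank $R$ if $\W=\CP{A,B,C}$ with factors having $R$ columns. It is a CPBIRNN of rank $R$ if, in addition, $U$, $V$ and $b$ vanish.
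\end{definition}

The activation $\sigma:\R\to\R$ acts element-wise and is shared by the networks being compared. As in \citet{lizaire24}, linear activations are invertible, and $\tanh$ counts as invertible although it is not onto. We therefore say \emph{injective}. Appendix~\ref{app:remarks} covers activations that are not element-wise.

\section{Theoretical results}

\begin{definition}
The function computed by a network sends each finite sequence $(x^1,\dots,x^\ell)$ to $(h^1,\dots,h^\ell)$. The classes $\HCP(R,n)$, $\HBI(R,n)$ and $\HTWO(n)$ consist of the functions computed by the corresponding networks of rank $R$ and hidden size $n$.
\end{definition}

\subsection{Expressive power of CPRNNs: reading the rank at reached states}

Call a state \emph{reached} if it equals $h^t$ for some input sequence and some $t\ge1$. Reached states are part of the output, so two networks computing the same function reach the same states on the same inputs. Their initial states may differ.

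\begin{theorem}\label{thm:rank}
Let $n,d\ge1$. For every activation:
\begin{itemize}
\item $\HCP(R,n)\subseteq\HCP(R+1,n)$ for all $R$.
\item $\HCP(R,n)=\HCP(R+1,n)$ for all $R\ge\Rmax$.
\end{itemize}
If the activation is injective, then for all $R<\Rmax$:
\begin{itemize}
\item $\HBI(R,n)\subsetneq\HBI(R+1,n)$.
\item $\HCP(R,n)\subsetneq\HCP(R+1,n)$, provided that $\sigma(0)=0$.
\end{itemize}
\end{theorem}

Theorem~1 of \citet{lizaire24} is the special case where the last two points assume $n\le d$ and $R<\Rtyp$, with $\sigma$ real analytic in the third point and linear in the fourth. The range $\Rtyp\le R<\Rmax$ is posed there as an open question.

\paragraph{Sketch of proof}
Take a tensor $\T\in\R^{m\times d\times m}$ of rank $R+1$ with $m$ minimal. After possibly exchanging modes 1 and 3, its mode-3 fibres contain a basis of $\R^m$. After renumbering, the $k$th basis vector comes from one of the first $k$ slices $\T(e_i,\cdot)$. Wire the network so that it starts by using slice~1, and so that producing the $k$th basis vector makes it use slice $k+1$ next, cyclically. By induction, every slice is used at some reached state. Any network computing the same function then has all of $\T$ inside its own weight tensor, so its rank is at least $R+1$. Appendix~\ref{app:rank} gives the details.

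\paragraph{Explicit bounds}
The separation already appears on sequences of length $n+1$. Under the original hypotheses it appears on sequences of length two, as in the original proof (Appendix~\ref{app:remarks}). The added range of ranks can be large: for $d=2$ and $n\ge2$, one has $\Rtyp=n+1$ and $\Rmax=\lfloor 3n/2\rfloor$ (see \citealp{bergqvist,kolda}).

\subsection{Expressive power of CPRNNs: the effect of hidden size}

To compare hidden sizes, fix $q\ge1$ and let $\F(R,n)$ be the class obtained from $\HBI(R,n)$ by applying a linear readout $\R^n\to\R^q$ to the states.

\begin{theorem}\label{thm:hidden}
Let $n,d\ge1$.
\begin{itemize}
\item $\F(R,n)\subseteq\F(R,n+1)$ for all $R$.
\item Equality holds if $n\ge R+1$ and $\sigma$ is linear.
\item The inclusion is strict if $n\le d$, $n<R$, and $\sigma$ is injective with $\sigma(0)=0$.
\end{itemize}
\end{theorem}

This is Theorem~2 of \citet{lizaire24}, except that equality is stated there for $n\ge R$, which fails at $n=R=1$. Indeed, let $\sigma$ be the identity. The two-unit network with $\W=e_1\circ e_1\circ e_2$ and $h^0=e_1$, read at its second unit, maps $(e_1,e_1)$ to $(1,0)$. On this input a one-unit network outputs $(\alpha\kappa,\alpha\kappa^2)$ for some scalars $\alpha,\kappa$, and this is never $(1,0)$.

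\paragraph{Sketch of proof}
With $n+1$ units, a network can store $n$ coordinates of its first input while outputting zero, and later reveal whether they all vanished. With $n$ units, storing them requires first states that span the state space, and a zero first output then forces a zero readout. See Appendix~\ref{app:hidden}.

\subsection{Comparison with 2RNNs for common activations}

\citet{lizaire24} conjecture that both strict inclusions in rank hold for linear, $\tanh$ and ReLU activations. Theorem~\ref{thm:rank} covers the first two, and small changes to its proof give the rest.

\begin{corollary}\label{cor:act}
Let $\sigma$ be injective or ReLU. Both strict inclusions of Theorem~\ref{thm:rank} hold for all $n$, $d$ and $R<\Rmax$. Consequently, $\HCP(R,n)=\HTWO(n)$ if and only if $R\ge\Rmax$.
\end{corollary}

\section{Conclusion}

The rank hierarchy of CPRNNs is strict because, for every rank, some network displays a tensor of that rank at the states it reaches. Proving this takes only choices of bases, and it places the saturation point exactly at $\Rmax$. The argument relies on exact equality of whole hidden states. It does not address the hierarchy in rank under approximation or after a low-dimensional readout.

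\begin{thebibliography}{9}
\bibitem[Bergqvist and Forrester(2011)]{bergqvist}
G.~Bergqvist and P.~J. Forrester. Rank probabilities for real random $N\times N\times2$ tensors. \emph{Electronic Communications in Probability}, 16:630--637, 2011.

\bibitem[B\"urgisser et~al.(1997)]{bcs}
P.~B\"urgisser, M.~Clausen and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem[Heymann(1968)]{heymann}
M.~Heymann. Comments on ``On pole assignment in multi-input controllable linear systems''. \emph{IEEE Transactions on Automatic Control}, 13(6):748--749, 1968.

\bibitem[Kolda and Bader(2009)]{kolda}
T.~G. Kolda and B.~W. Bader. Tensor decompositions and applications. \emph{SIAM Review}, 51(3):455--500, 2009.

\bibitem[Li et~al.(2020)]{li}
T.~Li, D.~Precup and G.~Rabusseau. Connecting weighted automata, tensor networks and recurrent neural networks through spectral learning. arXiv:2010.10029, 2020.

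\bibitem[Lizaire et~al.(2024)]{lizaire24}
M.~Lizaire, M.~Rizvi-Martel, M.~Gamal Abdel Hameed and G.~Rabusseau. A tensor decomposition perspective on second-order RNNs. In \emph{ICML}, PMLR 235:32595--32611, 2024. arXiv:2406.05045.

\bibitem[Lizaire et~al.(2026)]{lizaire26}
M.~Lizaire, M.~Rizvi-Martel, \'E.~Dupuis and G.~Rabusseau. On the role of depth in the expressivity of RNNs. In \emph{AISTATS}, 2026. arXiv:2604.02201.

\bibitem[Sontag et~al.(2006)]{sontag}
E.~D. Sontag, Y.~Wang and A.~Megretski. Input classes for identification of bilinear systems. arXiv:math/0610633, 2006.

\bibitem[Sutskever et~al.(2011)]{sutskever}
I.~Sutskever, J.~Martens and G.~Hinton. Generating text with recurrent neural networks. In \emph{ICML}, 2011.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

\paragraph{Inclusion and saturation (all points)}
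Factors can be padded with zero columns, so the weight tensors of networks of rank $R$ are exactly those with $\rk(\W)\le R$. This set grows with $R$ and contains every tensor once $R\ge\Rmax$.

\paragraph{Strict inclusion (third and fourth points)}
Let $r=R+1\le\Rmax$.

\medskip\noindent\emph{Step 1: the tensor.}
Choose $\T\in\R^{m\times d\times m}$ of rank $r$ with $m$ as small as possible. By (R3), $1\le m\le n$. Either its mode-1 fibres or its mode-3 fibres span $\R^m$. Otherwise, changes of basis in these two modes would make $\T_{ijk}$ vanish whenever $i=m$ or $k=m$, and deleting these entries would contradict minimality. By (R2), we may assume that the mode-3 fibres span, so they contain a basis
\[
c_k=\T(e_{i_k},e_{j_k}),\qquad k=1,\dots,m .
\]
Renumber the values of the first index of $\T$ in order of first appearance in $i_1,\dots,i_m$, with unused values last. Then $i_k\le k$ for all $k$.

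\medskip\noindent\emph{Step 2: the network.}
There is a basis $z_1,\dots,z_n$ of $\R^n$ whose images $v_k=\sigma(z_k)$ also form a basis. Indeed, for $z_k=\tau e_k$, the matrix with columns $v_k$ has $\sigma(\tau)$ on the diagonal and $\sigma(0)$ elsewhere. Its determinant
\[
\bigl(\sigma(\tau)-\sigma(0)\bigr)^{n-1}\bigl(\sigma(\tau)+(n-1)\sigma(0)\bigr)
\]
is nonzero for $\tau=1$ or $\tau=2$, because $\sigma$ is injective.

Put $v_0=v_m$. Choose linear maps $P:\R^m\to\R^n$ and $Q:\R^n\to\R^m$ with $Pc_k=z_k$ and $Qv_{k-1}=e_k$ for $k=1,\dots,m$. By (R1),
\[
h^0=v_0,\qquad \W(h,x)=P\,\T(Qh,x)
\]
defines a CPBIRNN of rank $r$. In state $v_{i_k-1}$, the input $e_{j_k}$ leads to the state $\sigma(Pc_k)=v_k$. Since $i_k-1<k$, induction on $k$ shows that $v_1,\dots,v_m$ are all reached. This includes $v_0=v_m$.

\medskip\noindent\emph{Step 3: the lower bound.}
Suppose that a network with weights $\W',U,V,b$ computes the same function. If an input sequence leads our network to a reached state $v$, it also leads the other network to $v$. Appending any input $x$ gives
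\begin{equation}\label{eq:same}
\sigma\bigl(\W(v,x)\bigr)=\sigma\bigl(\W'(v,x)+Ux+Vv+b\bigr).
\end{equation}
Cancel $\sigma$ and subtract the case $x=0$ to obtain
\begin{equation}\label{eq:lin}
\W(v,x)=\W'(v,x)+Ux\qquad\text{for all reached $v$ and all $x$.}
\end{equation}
For the third point the other network is a CPBIRNN, so $U=0$. For the fourth, the input $0$ reaches the state $\sigma(0)=0$, and \eqref{eq:lin} at $v=0$ gives $U=0$ again. In both cases,
\[
\W'(v_{i-1},x)=\W(v_{i-1},x)=P\,\T(e_i,x),\qquad i=1,\dots,m .
\]
The map $P$ is injective, so it has a left inverse $L$. Define $J:\R^m\to\R^n$ by $Je_i=v_{i-1}$. Then $\T(h,x)=L\,\W'(Jh,x)$, and (R1) gives $\rk(\W')\ge r>R$. \qed

\subsection{Proof of Theorem~\ref{thm:hidden}}\label{app:hidden}

\paragraph{Inclusion (first point)}
Add a unit that is ignored by the other units and by the readout.

\paragraph{Saturation (second point)}
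For linear $\sigma$, all states lie in the span of $h^0$ and the columns of $C$, which has dimension at most $R+1\le n$. Rewrite the network and its readout in a basis of an $n$-dimensional subspace containing this span. By (R1), the rank does not increase.

\paragraph{Strict inclusion (third point)}
Consider the CPBIRNN of rank $n+1\le R$ with $h^0=(1,\dots,1,-n)\in\R^{n+1}$ and
\[
h^t_i=\sigma\bigl(h^{t-1}_ix^t_i\bigr)\quad(i\le n),\qquad
h^t_{n+1}=\sigma\Bigl(x^t_1\sum_{i=1}^{n+1}h^{t-1}_i\Bigr).
\]
Its output is $y^t=h^t_{n+1}$, padded with zeros if $q>1$. We always have $y^1=0$. Let $x$ be a nonzero vector of $E=\operatorname{span}(e_1,\dots,e_n)\subseteq\R^d$, say with $x_i\ne0$. The sequence $(x,e_i,e_1)$ produces a nonzero output: if $y^2=0$, then $h^2=\sigma(\sigma(x_i))e_i$, and so $y^3\neq0$.

Suppose that a CPBIRNN with $n$ units and readout $O$ computes the same function. Its first state is $\sigma(Mx)$ for some matrix $M$. If $Mx=0$, all its states and outputs vanish, whatever inputs follow. Hence $M$ is injective on $E$, so $M(E)=\R^n$. Now $y^1=0$ gives $0=O\sigma(e_k)=\sigma(1)\,Oe_k$ for every $k$. Thus $O=0$, although some output is nonzero, a contradiction. \qed

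\subsection{Proof of Corollary~\ref{cor:act}}

\paragraph{Injective activations}
Only CPRNNs with $\sigma(0)\ne0$ remain. Let $s\in\R^n$ have all entries equal to $\sigma(0)$. The substitution $g^t=h^t-s$ turns a CPRNN with activation $\sigma$ into one with activation $\sigma-\sigma(0)$ and weights $\W$, $U+\W(s,\cdot)$, $V$, $b+Vs$. It is reversible and leaves $\W$ unchanged, so the fourth point of Theorem~\ref{thm:rank} transfers to $\sigma$.

\paragraph{ReLU}
Here $\sigma(0)=0$, and we can take $z_k=v_k=e_k$ in Step~2. The only other use of injectivity was to pass from \eqref{eq:same} to \eqref{eq:lin}. Instead, replace $x$ by $\lambda x$ in \eqref{eq:same}, divide by $\lambda$ and let $\lambda\to+\infty$. This gives $\sigma(\W(v,x))=\sigma(\W'(v,x)+Ux)$. Subtracting the same identity at $-x$ gives \eqref{eq:lin}, because $\sigma(a)-\sigma(-a)=a$.

\medskip\noindent
The last claim follows from the strict inclusions and $\HCP(\Rmax,n)=\HTWO(n)$. \qed

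\subsection{Additional remarks}\label{app:remarks}

Neither remark is used above. They show that Theorem~\ref{thm:rank} still contains the original theorem under other readings of its definitions.

\paragraph{Activations that are not element-wise}
Appendix~\ref{app:rank} uses the element-wise form of $\sigma$ only to find a basis whose image is a basis. Such a basis exists for every continuous injection $\sigma:\R^n\to\R^n$, and so for every invertible analytic one. By Brouwer's invariance of domain, a continuous injection from an open subset of $\R^N$ to $\R^N$ has open image. Applying $\sigma$ to each column therefore maps the invertible $n\times n$ matrices onto a nonempty open set, which contains an invertible matrix.

\paragraph{Sequence length}
In Step~2, the state $v_k$ is reached within $k$ steps, so Step~3 uses sequences of length at most $n+1$. Minimality of $m$ plays no role after Step~1. If $\T$ is any tensor of rank $r$ with $m\le n$ whose first slice $\T(e_1,\cdot)$ is onto $\R^m$, we can take all $i_k=1$, and length two suffices.

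Such a tensor exists when $n\le d$ and $r\le\Rtyp$. For $r\le n$, take $m=r$ and $\T=\sum_{k\le r}e_1\circ e_k\circ e_k$. For $r>n$, take $m=n$. The tensors whose first slice is not onto form a null set, since an $n\times n$ minor vanishes on them. So some tensor of rank $\Rtyp$ has a first slice that is onto. Set its entries outside that slice to zero one at a time. The rank changes by at most one at each step and ends at $n$, so it passes through $r$.

\end{document}
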